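# Signature Budgets and No Arbitrage: Sharp Model-Risk Bounds for Barrier, Lookback and Ruin Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much path-dependent model risk remains when an arbitrage-free model is constrained through finitely many signature coordinates. Suppose that the expected time-augmented signature of a martingale, possibly with jumps, matches that of Brownian motion up to level $N$ within normalized budgets $\delta\le e^{-\log^2N}$. Then the martingale can be coupled with Brownian motion at uniform distance $(N\min\{N,\log(1/\delta)\})^{-1/2}$, up to logarithmic factors. This gives robust bounds for barrier, lookback, drawdown and ruin functionals simultaneously, with no fitted surrogate. The rate is optimal, already for a single barrier probability. In particular, exact calibration leaves a price spread of order $1/N$. Without the martingale property, the worst-case barrier probability equals one at every level and every positive budget.

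## 1 Introduction

Barrier options, lookback options and ruin probabilities depend on the extremes of a path, and calibrated models can disagree strongly about them. Cont (2006) gives a jump model and a diffusion that fit the same calls but assign very different prices to a knock-out call.

Ichiba and Shi (2026) propose one reusable ambiguity set for such problems. It consists of the laws that can be coupled with a baseline so that each selected signature coordinate moves by at most a given budget. They bound the robust values of affine signature scores and of their half-spaces. Any other payoff is replaced by a fitted affine surrogate, and the bound then concerns the surrogate. Their Remark 5.1 leaves barrier payoffs under jump misspecification open, and asks whether signature scores can control a payoff without approximating it.

Better surrogates cannot close this gap, because a thin spike crosses any barrier and is almost invisible to a truncated signature. We show that absence of arbitrage closes it. For depth $N$ and budget $\delta$, put
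$$\varepsilon=\frac1{\sqrt{N\,\min\{N,\log(1/\delta)\}}}.$$
For $\delta\le e^{-\log^2N}$, every martingale law within these budgets of Wiener measure $P_0$ is within uniform distance $u=\varepsilon\log^CN$ of Brownian motion. For every 1-Lipschitz path functional $F$, it follows that
$$|E_QF-E_{P_0}F|\le u,\qquad Q(F\ge b)\le P_0(F\ge b-u)+N^{-10}.$$
Nothing is assumed about the volatility or the jumps of $Q$, and the signature has no realized-variance or running-maximum channel.

The reason is that a polynomial of degree $N$ in the gap between two times resolves gaps as short as $N^{-2}$. Expected signatures therefore detect realized variance at that scale. Doing so requires large coefficients, and the budgets limit the usable resolution to $\varepsilon^2$. The martingale property converts this averaged information into pathwise information.

**Contribution.** Theorem 3.3 proves the coupling bound in every dimension, and also for a Black–Scholes baseline. It uses only expected signatures, so no transport problem has to be solved to certify the budgets. Theorem 3.6 shows that the rate is optimal under expected-signature constraints. It also identifies the exponent $1/2$ for the common-coupling set when the budgets are large negative powers of $N$.

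**Connections to the literature.** Lyons, Nejad and Perez Arribas (2019) price exotics from a truncated implied expected signature. Their justification is qualitative, as are the uniqueness theorems of Chevyrev and Lyons (2016) and Chevyrev and Oberhauser (2022). Our results give the worst-case price uncertainty of their data at a Brownian baseline. The truncation rates of Horvath et al. (2026) and Abi Jaber et al. (2026) concern smooth functionals of diffusions and Brownian signature expansions. They do not bound prices over calibrated models. Sharp robust bounds for particular path functionals are known from vanilla prices (Hobson, 1998; Brown, Hobson and Rogers, 2001) and from Skorokhod-metric transport balls (Blanchet and Murthy, 2019).

Several devices in the proofs are borrowed.

- The approximation of exponentials follows Newman and Rivlin (1976) and Sachdeva and Vishnoi (2014). A similar trade-off between degree and coefficient size appears in Borwein, Erdélyi and Kós (1999).
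- The Gaussian rotation in Lemma 5.1 is the Maurey–Pisier argument, used for Bernstein–Markov inequalities by Eskenazis and Ivanisvili (2020).
- Section 5.3 is in the spirit of the mimicking constructions of Gyöngy (1986) and Hamza and Klebaner (2007).
- Appendix A adapts the multiscale quantile coupling of Komlós, Major and Tusnády (1975). For other couplings under dependence see Berkes, Liu and Wu (2014) and Cattaneo, Masini and Underwood (2022).

**Organization.** Section 2 collects the tools and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses what remains open, and Appendix A proves the auxiliary coupling theorem.

## 2 Preliminaries

Paths are càdlàg maps $[0,1]\to\mathbb R^d$ started at $0$, with supremum norm $\|\cdot\|_\infty$. We write $X$ for the canonical process, $B$ for a Brownian motion, $P_0$ for its law and $E_0=E_{P_0}$. The set of martingale laws is $\mathcal M$. Constants $c,C>0$ may change from line to line.

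### 2.1 Path signatures

Let $I$ be a word in $\{0,\dots,d\}$, where $0$ denotes time. It has $n(I)$ time letters and $k(I)$ other letters, and we put $\alpha(I)=n(I)+k(I)/2$. We write $S^I_{s,t}$ for the geometric signature of $(t,X_t)$ and $S^I=S^I_{0,1}$. Jumps are traversed linearly (Friz and Shekhar, 2017). For a scalar path, with $t_0=0$ and $t_{m+1}=1$,
$$S^{1^{a_0}01^{a_1}\cdots01^{a_m}}(x)=\int_{0<t_1<\dots<t_m<1}\prod_{i=0}^m\frac{(x_{t_{i+1}}-x_{t_i})^{a_i}}{a_i!}\,dt.\tag{2.1}$$
We normalize by $r_I=\|S^I(B)\|_{L^2}$.

**Lemma 2.1 (Normalizers).** For $s,t\ge0$,
$$r_Ir_J\,s^{\alpha(I)}t^{\alpha(J)}\le r_{IJ}\,(s+t)^{\alpha(IJ)}.\tag{2.2}$$
Moreover, $(2\alpha(I))^{-\alpha(I)}\le r_I\le2/n(I)!$.

*Proof.* Fawcett's formula $E_0S_{0,t}=\exp\big(t(e_0+\frac12\sum_{i\ge1}e_i^{\otimes2})\big)$ (see Lyons and Victoir, 2004) and the shuffle identity give $E_0[S^IS^J]\ge0$ for all words. The terms in Chen's identity for $S^{IJ}_{0,s+t}$ therefore have nonnegative inner products. Keeping one term gives (2.2).

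Iterating (2.2), with time $\alpha(i)/\alpha(I)$ for each letter $i$, gives the lower bound. For the upper bound, let $w$ be $I$ with its zeros deleted and $k=k(I)$. The word $I$ occurs in the shuffle of $0^{n(I)}$ and $w$, so $r_I\le r_w/n(I)!$. Finally, $r_w^2\le\binom{2k}k/(2^kk!)\le2$. ∎

### 2.2 Strong approximation of martingales

The following auxiliary result converts control of realized variance into a coupling.

**Theorem 2.2 (Coupling from realized variance).** There is $C=C(d)$ with the following property. Let $n\ge C$ and $a\ge1$, and let $\xi_1,\dots,\xi_n$ be martingale differences in $\mathbb R^d$ with $E|\xi_i|^2\le n^4$. Suppose that, with probability at least $1-n^{-100}$,
$$\Big\|\sum_{i=k+1}^l(\xi_i\xi_i^\top-\mathrm{Id})\Big\|\le a\sqrt{l-k}\qquad\text{for all }0\le k<l\le n.\tag{2.3}$$
Then, on an extension of the space, there are independent standard Gaussian vectors $g_i$ such that
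$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i=1}^k(\xi_i-g_i)\Big|>(a\log n)^C\Big)\le n^{-20}.$$

*Proof.* This is the content of Appendix A. ∎

## 3 Arbitrage-Free Signature Model Risk

### 3.1 Ambiguity sets

**Definition 3.1 (Ambiguity sets).** The Sig-OT set $\mathcal U_{N,\delta}$ consists of the laws $Q$ that admit a single coupling $(X,B)$ with $P_0$ such that
$$E|S^I(X)-S^I(B)|\le\delta r_I\qquad\text{for all }|I|\le N.$$
The expected-signature set $\mathcal E_{N,\delta}$ consists of the laws under which these coordinates are integrable and $|E_QS^I-E_0S^I|\le\delta r_I$.

Clearly $\mathcal U_{N,\delta}\subset\mathcal E_{N,\delta}$. The larger set also contains every law that meets the decoupled budgets of Ichiba and Shi. For $s_\ell=\sum_{|I|\le N}\ell_IS^I$, membership in $\mathcal E_{N,\delta}$ is exactly their effective-budget inequality
$$|E_Qs_\ell-E_0s_\ell|\le\kappa(\ell):=\delta\sum_I|\ell_I|r_I\qquad\text{for all }\ell.$$

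**Proposition 3.2 (Budgets alone do not control extremes).** Let $d=1$. For every $N$, $\delta>0$ and $b>0$, some $Q\in\mathcal U_{N,\delta}$ has $Q(\sup_tX_t\ge b)=1$.

*Proof.* Add to $B$ a tent of height $b+\|B\|_\infty$ centered at $1/2$. By (2.1) and dominated convergence, every coordinate cost tends to zero with the width of the tent. ∎

### 3.2 Robust bounds for general path functionals

Put
$$\Lambda=\log N,\qquad L=\min\{N,\log(1/\delta)\},\qquad\varepsilon=(NL)^{-1/2},\qquad\Theta=\Lambda e^{\Lambda^2/L}.$$
From now on $N\ge3$ and $L\ge C_0\Lambda$, where $C_0$ is a sufficiently large constant. This forces $N$ to be large, and it allows $\delta=0$. If $\delta\le e^{-\log^2N}$, then $\Theta\le e\log N$.

For the Black–Scholes model, take $d=1$ and a volatility $\gamma>0$, and regard $X$ as the standardized log price. Let $\mathcal M_\gamma$ be the set of laws under which $G_t=\exp(\gamma X_t-\gamma^2t/2)$ is a martingale and $E_Qe^{4\gamma|X_1|}\le N$.

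**Theorem 3.3 (Uniform coupling).** Every $Q\in\mathcal E_{N,\delta}\cap\mathcal M$ admits a coupling with $P_0$ such that, with $u=\Theta^C\varepsilon$,
$$\mathbb P(\|X-B\|_\infty>u)\le N^{-10},\qquad E\|X-B\|_\infty\le u.$$
The same holds for $Q\in\mathcal E_{N,\delta}\cap\mathcal M_\gamma$. The constants $C$ and $C_0$ depend only on $d$ and $\gamma$.

**Corollary 3.4 (Robust expectations and probabilities).** Let $Q$ and $u$ be as in Theorem 3.3, and let $F$ be measurable and 1-Lipschitz for $\|\cdot\|_\infty$. Then $|E_QF-E_0F|\le u$, and
$$P_0(F\ge b+u)-N^{-10}\le Q(F\ge b)\le P_0(F\ge b-u)+N^{-10}.$$
If $F$ is also convex and $P_0(F<b)>0$, then $|Q(F\ge b)-P_0(F\ge b)|\le C_{F,b}\,u$.

*Proof.* The first two claims follow directly from the coupling. Let $\Phi$ be the normal distribution function. By Ehrhard's inequality (1983), $t\mapsto\Phi^{-1}(P_0(F\le t))$ is concave. Hence the distribution function of $F$ is Lipschitz near $b$. ∎

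All four reserve scores in Section 5.3.2 of Ichiba and Shi are convex and Lipschitz. An up-and-out call is bounded and Lipschitz away from the barrier, so the coupling also determines its price to within $O(u)$.

**Corollary 3.5 (Size of arbitrage-free scenario sets).** Any finitely supported $Q\in\mathcal E_{N,0}\cap\mathcal M$ charges at least $\exp(N^2/\log^CN)$ paths.

*Proof.* The balls of radius $u$ around these paths carry at least half of $P_0$. By Anderson's inequality and the Brownian small-ball estimate, each ball has mass at most $2e^{-c/u^2}$. ∎

Without the martingale property, $(d+1)^{N+1}$ paths suffice by Carathéodory's theorem.

### 3.3 Sharpness

**Theorem 3.6 (Matching lower bounds).** Let $d=1$.

1. Some $Q\in\mathcal E_{N,\delta}\cap\mathcal M$ almost surely has a jump of size at least $c\varepsilon$. Hence $\|X-B\|_\infty\ge c\varepsilon/2$ almost surely under every coupling.
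2. For each $b>0$ and all $N\ge N_b$, some $Q\in\mathcal E_{N,\delta}\cap\mathcal M$ satisfies
$$P_0(\sup_tX_t\ge b)-Q(\sup_tX_t\ge b)\ge c_b\,\varepsilon/\log^3N.$$
3. For all $K,\eta>0$ and all large $N$, some continuous martingale law in $\mathcal U_{N,N^{-K}}$ has $E\|X-B\|_\infty\ge c_{K,\eta}N^{-1/2-\eta}$ under every coupling.

For $\delta\le e^{-\log^2N}$, the price spread of a one-touch option over $\mathcal E_{N,\delta}\cap\mathcal M$ is therefore $\varepsilon$ up to powers of $\log N$. For $\delta=N^{-K}$ with $K$ large, the radius of $\mathcal U_{N,\delta}\cap\mathcal M$ in the uniform Wasserstein distance lies between $N^{-1/2-o(1)}$ and $N^{-1/2+C/K}$.

## 4 From Signature Budgets to Uniform Couplings

Let $p$ be the largest multiple of $8$ not exceeding $\min\{\Lambda,L/(40\Lambda)\}$, and let $\lambda=\lfloor NL/\Lambda^9\rfloor$. In this section $A\lesssim A'$ means $A\le\Theta^CA'$, with $C$ independent of $C_0$. In particular, $pN^{1/p}\lesssim1$ and $\lambda^{-1/2}\lesssim\varepsilon$.

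Fix $Q\in\mathcal E_{N,\delta}$ and a unit vector $v$, and set $x=v\cdot X$. By Lemma 2.1,
$$|E_QS^I(x)-E_0S^I(x)|\le2\delta\,d^{k(I)}/n(I)!\,,\qquad|I|\le N.\tag{4.1}$$

*Remark 4.1.* The budgets enter only through (4.1), in which $2$ and $d$ may be replaced by any constants. Theorem 3.3 therefore holds for all normalizers that are $O(r_I)$, such as median absolute deviations. It also holds when the budgets are placed on the signature of $\beta t+\sigma X_t$, with constants depending on $\beta$ and $\sigma>0$.

### 4.1 Exponential kernels

**Lemma 4.1.** Let $m\le4p$, let $a_1,\dots,a_{m+1}$ be nonnegative integers with sum at most $2p$, and let $0\le\rho_i\le4p\lambda$. With $t_{m+1}=1$, put
$$J=x_1^{a_{m+1}}\int_{0<t_1<\dots<t_m<1}\prod_{i=1}^mx_{t_i}^{a_i}\,e^{-\rho_i(t_{i+1}-t_i)}\,dt.$$
Then $|E_QJ-E_0J|\le N^{-10p}$.

*Proof.* *Step 1: one exponential.* Set
$$w=20p\Lambda,\qquad s=\lceil L/\Lambda^4\rceil,\qquad M=\max\{1,\lfloor s^2/(2w)\rfloor\},\qquad D=\lceil8p\lambda/M+w\rceil.$$
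For $\rho\le4p\lambda$ and $r=\rho/M$, let $z(t)=e^{-r}\sum_{j\le D}r^j(1-t)^j/j!$. On $[0,1]$ this polynomial takes values in $[0,1]$, and the Poisson tail bound gives $|z(t)-e^{-rt}|\le e^{-w}$.

We have $z^M=E\,T_{|W|}(z)$, where $T_j$ are the Chebyshev polynomials and $W$ is a sum of $M$ independent signs. Discarding the event $|W|>s$ costs at most $2e^{-w}$. For $j\le s$, the absolute values of the coefficients of $T_j$ sum to at most $3^s$. Thus $e^{-\rho t}$ is approximated on $[0,1]$, within $(M+2)e^{-w}\le N^{-19p}$, by a polynomial
$$\sum_{j\le sD}c_j(1-t)^j,\qquad\sum_j|c_j|\le3^s.$$

Let $\tilde J$ be $J$ with these polynomials in place of the exponentials. By Hölder's inequality,
$$|J-\tilde J|\le2mN^{-19p}\Big(1+x_1^{2p}+\int_0^1x_t^{2p}\,dt\Big).$$
The last two terms equal $(2p)!\,S^{1^{2p}}$ and $(2p)!\,S^{1^{2p}0}$. By (4.1), $E|J-\tilde J|\le N^{-17p}$ under both laws.

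*Step 2: the effective budget of $\tilde J$.* Put $q=msD$. Since $M\ge s^2/(4w)$,
$$q\le128p^2\lambda w/s+8psw\le CN/\Lambda.$$
The gaps $u_0,\dots,u_m$ between successive times sum to one. Write $1-u_i=\sum_{j\ne i}u_j$ and homogenize. The kernel of $\tilde J$ becomes a form of degree $q$ whose coefficients are dominated in absolute value by those of $3^{ms}(\sum_ju_j)^q$.

Suppose first that $x$ is smooth. Write each factor $x_{t_i}$ as $\int_0^{t_i}dx$, and split the domain according to the order of all integration times. There are at most $(6p)!$ orders. On each of them the old gaps are sums of new gaps, so the domination persists. Integrating a monomial $\prod_ju_j^{n_j}/n_j!$ in the new gaps gives one signature coordinate, with $n_j$ zeros inserted in gap $j$.

Consequently $\tilde J=\sum_I\ell_IS^I(x)$, where
$$\sum_I|\ell_I|\le(6p)!\,N^{6p}\,3^{ms}\,q!,$$
and every word that occurs has $n(I)\ge q$, $k(I)\le2p$ and $|I|\le q+6p\le N$. By (2.1) and bounded convergence, this identity extends to càdlàg $x$. Now (4.1), $\delta\le e^{-L}$ and $N^p\le e^{L/40}$ give
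$$|E_Q\tilde J-E_0\tilde J|\le e^{-L}N^{8p}e^{L/4}\le N^{-22p}.\qquad∎$$

For $1\le\mu\le\lambda$, define
$$Y^\mu_t=x_t-\mu\int_0^te^{-\mu(t-s)}x_s\,ds,\qquad Z^\mu_t=\int_0^te^{-\mu(t-s)}\big(2\lambda(Y_s^\lambda)^2-1\big)\,ds.$$
Note that $x_t=Y_t^\mu+\mu\int_0^tY_s^\mu\,ds$.

**Lemma 4.2.** We have
$$E_Q\Big[(Y_1^\mu)^p+\int_0^1(Y_t^\mu)^p\,dt\Big]\le\Big(\frac{Cp}{\sqrt\mu}\Big)^p,\qquad E_Q\int_0^1(Z_t^\mu)^p\,dt\le\Big(\frac{Cp}{\sqrt{\lambda\mu}}\Big)^p.$$

*Proof.* Under $P_0$, the variable $Y_t^\mu$ is centered Gaussian with variance at most $1/(2\mu)$. The process $2\lambda(Y_s^\lambda)^2-1$ has mean $-e^{-2\lambda s}$ and covariance at most $2e^{-2\lambda|s-s'|}$. Hence $E_0(Z_t^\mu)^2\le C/(\lambda\mu)$, and Gaussian hypercontractivity gives both bounds under $P_0$.

Now expand the powers and order the integration times. Each functional becomes a combination of those in Lemma 4.1, with total absolute coefficient at most $(1+2\lambda(1+\lambda)^2)^p(3p+1)!\le N^{7p}$. Passing from $P_0$ to $Q$ therefore changes its expectation by at most $N^{-3p}\le\lambda^{-p}$. ∎

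### 4.2 Using absence of arbitrage

Assume now that $Q$ also belongs to $\mathcal M$ or to $\mathcal M_\gamma$. Norms of random variables are taken under $Q$.

**Lemma 4.3 (No spikes).** We have $\|\sup_t|Y_t^\mu|\|_{p/4}\lesssim\mu^{-1/2}$. If $t-s\ge1/\lambda$, the oscillation of $x$ on $[s,t]$ is $\lesssim\sqrt{t-s}$ in $L^{p/4}$.

*Proof.* Write $Y=Y^\mu$ and $R=|Y_1|+2(\mu\int_0^1Y_t^p\,dt)^{1/p}$. Lemma 4.2 gives $\|R\|_p\lesssim\mu^{-1/2}$. Let $\bar x_t$ be the average of $x$ over $[t,t+1/\mu]$ if $t\le1-1/\mu$, and let $\bar x_t=x_1$ otherwise. From $x=Y+\mu\int Y$ and Hölder's inequality,
$$|Y_t-(x_t-\bar x_t)|\le R.$$
If $Q\in\mathcal M$, conditioning gives $|Y_t|\le E[R\mid\mathcal F_t]$, and Doob's inequality applies.

If $Q\in\mathcal M_\gamma$, Jensen's inequality shows that $x_t-\gamma t/2$ is a supermartingale under $Q$ and a submartingale under $Q^*=G_1\cdot Q$. Hence
$$-E[R\mid\mathcal F_t]-\gamma/\mu\le Y_t\le E^*[R\mid\mathcal F_t].$$
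The exponential moment assumption and Cauchy–Schwarz give
$$\|\cdot\|_{L^{p/4}(Q)}\lesssim\|\cdot\|_{L^{p/2}(Q^*)}\lesssim\|\cdot\|_{L^p(Q)}.$$
Doob's inequality under each measure proves the first claim.

With $\mu=1/(t-s)$, the oscillation on $[s,t]$ is at most $3\sup|Y^\mu|$. ∎

**Lemma 4.4 (Realized variance).** Let $\Delta_i=x_{i/\lambda}-x_{(i-1)/\lambda}$. For $0\le k<l\le\lambda$,
$$\Big\|\sum_{i=k+1}^l(\lambda\Delta_i^2-1)\Big\|_{p/8}\lesssim\sqrt{l-k}.$$

*Proof.* Put $s=k/\lambda$, $t=l/\lambda$ and $\mu=1/(t-s)$. Write $Y=Y^\lambda$, $Y^*=\sup|Y|$ and $Z=Z^\mu$. Apply Itô's formula to $Y^2$ and to each $\Delta_i^2$, and eliminate $[x]$. This gives
$$\sum_{i=k+1}^l\Delta_i^2-(t-s)=\int_s^t(2\lambda Y_r^2-1)\,dr+(Y_t^2-Y_s^2)+\int_s^tH\,dx,$$
where $H_r=2(x_{r-}-x_{(i-1)/\lambda})-2Y_{r-}$ on the $i$th grid interval. In particular $|H|\le8Y^*$. It suffices to show that each of the three terms is $\lesssim(\lambda\mu)^{-1/2}$ in $L^{p/8}$.

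The first term equals $Z_t-Z_s+\mu\int_s^tZ$, so its absolute value is at most $3\sup|Z|$. Since $|Z'|\le4\lambda(Y^*)^2+2$, averaging over an interval of length $1/\lambda$ gives
$$\sup|Z|\le\Big(\lambda\int_0^1Z_r^p\,dr\Big)^{1/p}+4(Y^*)^2+2/\lambda.$$
Lemmas 4.2 and 4.3 now bound the first two terms.

For the third term with $Q\in\mathcal M$, Burkholder's inequalities give
$$\Big\|\int_s^tH\,dx\Big\|_{p/8}\le Cp^2\,\|Y^*\|_{p/4}\,\|x_t-x_s\|_{p/4}\lesssim(\lambda\mu)^{-1/2}.$$
For $Q\in\mathcal M_\gamma$, let $x_r-\gamma r/2=M_r-V_r$ be the Doob–Meyer decomposition. The Garsia–Neveu inequality bounds $\|V_t-V_s\|_{p/4}$ by $p$ times the norm of the oscillation of this supermartingale on $[s,t]$. So the increments of both $V$ and $M$ are $\lesssim\sqrt{t-s}$ in $L^{p/4}$. Apply the displayed estimate to $M$, and bound the finite-variation integrals pathwise. ∎

*Proof of Theorem 3.3.* Let $\xi_i=\sqrt\lambda\,(X_{i/\lambda}-X_{(i-1)/\lambda})$. Apply Lemma 4.4 with $v=e_i$ and $v=(e_i+e_j)/\sqrt2$. Because $N^{1/p}\lesssim1$, Markov's inequality and a union bound give (2.3), with the required probability, for $n=\lambda$ and some $a\lesssim1$.

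If $Q\in\mathcal M$, then $E|\xi_i|^2\le C\lambda$ and Theorem 2.2 applies. It couples $X$ on the grid with a Gaussian walk, with error $\lesssim\lambda^{-1/2}$. Complete the walk to $B$ by independent Brownian bridges. By Lemma 4.3, outside probability $N^{-11}$, both processes oscillate by $\lesssim\lambda^{-1/2}$ on every grid interval. This proves the probability bound. The mean bound follows from Cauchy–Schwarz, since $E\|X\|_\infty^2\lesssim1$.

If $Q\in\mathcal M_\gamma$, use instead the martingale differences
$$\xi_i'=\gamma^{-1}\sqrt\lambda\,\big(G_{i/\lambda}/G_{(i-1)/\lambda}-1\big).$$
As $G^4$ and $G^{-4}$ are submartingales, $E(\xi_i')^2\le C\lambda N\le\lambda^4$. On the event (2.3), Taylor's formula gives
$$\xi_i'=\xi_i+\frac{\gamma}{2\sqrt\lambda}(\xi_i^2-1)+O(\Theta^C/\lambda).$$
On that event the partial sums of $\xi'-\xi$ are $\lesssim1$, and $\xi'$ satisfies (2.3) with a larger $a\lesssim1$. We conclude as before. ∎

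## 5 Extremal Martingale Models

Throughout this section $d=1$.

### 5.1 A budget-dependent Markov inequality

Let $\mathcal V$ be the space of formal sums $V=\sum c_{I,j}S^I\tau^j$ over $|I|+j\le N$. Put
$$V(t,g)=\sum c_{I,j}\,g^I(1-t)^j,\qquad V_t=V(t,S_{0,t}(B)).$$
The operator $D_1$ deletes a final letter $1$ and annihilates the other words. The operator $D_0$ is the corresponding deletion of a final $0$, minus $\partial_\tau$. Write $D_J=D_{j_1}\cdots D_{j_m}$. If $g'$ is the signature of a path of duration $h$, Chen's identity gives the finite expansion
$$V(t+h,g\otimes g')=\sum_J(g')^J\,(D_JV)(t,g).\tag{5.1}$$
Define
$$\omega_{I,j}=r_I\max_{0\le t\le1}t^{\alpha(I)}(1-t)^j,\qquad\|V\|_*=\sum|c_{I,j}|\,\omega_{I,j},$$
and the seminorm
$$[V]=\max\Big\{\sup_tE|V_t|,\ \delta^2\|V\|_*\Big\}.$$

**Lemma 5.1.** For $V\in\mathcal V$, we have $[D_1V]\le C\varepsilon^{-1}[V]$ and $[D_0V]\le C\varepsilon^{-2}[V]$. Moreover,
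$$\big|E|V_t|-E|V_s|\big|\le C\varepsilon^{-1}|t-s|^{1/2}[V],\qquad E\sup_t|V_t|\le C\varepsilon^{-2}[V].$$

*Proof.* *Step 1: the coefficient norm.* Apply (2.2) with times $(1-1/N)t$ and $1/N$. This gives $\omega_{I,j}\le4N^{\alpha(i)}\omega_{Ii,j}$ for each letter $i$. With $t'=(1-1/N)t$, the binomial theorem gives $(1-t')^j\ge\frac j{N}\big((1-1/N)(1-t)\big)^{j-1}$, and hence $j\omega_{I,j-1}\le4N\omega_{I,j}$. Therefore
$$\|D_1V\|_*\le4\sqrt N\,\|V\|_*,\qquad\|D_0V\|_*\le8N\|V\|_*.\tag{5.2}$$

*Step 2: complex rotation.* Let $B'$ be an independent Brownian motion, and set
$$(a_1,a_2,a_3)=(\cos\theta\cos\phi,\ \sin\theta,\ \cos\theta\sin\phi),$$
$$F(\theta,\phi)=\sum_{I,j}c_{I,j}\,a_3^{2j}\sum_{I=I_1I_2}a_1^{2\alpha(I_1)}a_2^{2\alpha(I_2)}S^{I_1}(B)\,S^{I_2}(B').$$
For real angles, scaling and reflection show that $F$ has the law of $V_{a_1^2+a_2^2}$. Hence $E|F|\le[V]$.

For complex angles with imaginary part $y\in\mathbb R^2$, we have $1\le\sum|a_i|^2\le e^{2|y|^2}$. Then (2.2) gives
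$$E|F|\le(N+1)e^{2N|y|^2}\|V\|_*.$$
If $L<N$, this is at most $e^{5L}[V]$ when $|y|=\sqrt{L/N}$. The three-lines theorem yields $E|F|\le e^{5|y|/\varepsilon}[V]$ for smaller $|y|$. If $L=N$, the same bound follows from Bernstein's growth inequality, because $F$ is a trigonometric polynomial of degree at most $2N$ in each angle. In both cases,
$$E|F|\le e^5[V]\qquad\text{for }|y|\le\varepsilon.\tag{5.3}$$

*Step 3: Cauchy estimates.* Since $a_3^2=1-a_1^2-a_2^2$, we may regard $F$ as a polynomial in $(a_1,a_2)$. Fix $a_1=\sqrt t$, and let $a_2$ be complex with $|a_2|\le c\varepsilon$. Take $\theta=\arcsin a_2$. Then $\cos\phi=a_1/\cos\theta$ lies within $C|a_2|^2$ of $[0,1]$, so $|y|\le C|a_2|$ and (5.3) applies.

By (5.1), the coefficients of $a_2$ and $a_2^2$ are distributed as
$$B_1'\,(D_1V)_t\qquad\text{and}\qquad(D_0V)_t+\tfrac12(B_1')^2(D_1^2V)_t.$$
Cauchy's estimates and (5.2) give the bound for $D_1$, and then the bound for $D_0$. Cauchy's estimate in $\phi$ at $\theta=0$, where $t=\cos^2\phi$, gives the continuity bound.

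*Step 4: the supremum.* Let $A$ be the best constant in $E\sup_t|V_t|\le A[V]$. It is finite because $\mathcal V$ is finite-dimensional and the left side vanishes when $[V]=0$. We have
$$dV_t=(D_0V+\tfrac12D_1^2V)_t\,dt+(D_1V)_t\,dB_t.$$
Davis's inequality, $\int f^2\le\sup|f|\int|f|$ and Cauchy–Schwarz give $A\le C\varepsilon^{-2}+C\varepsilon^{-1}\sqrt A$. Thus $A\le C\varepsilon^{-2}$. ∎

### 5.2 Calibrated models with jumps

To a score $s_\ell$ we associate its Brownian value function and its gamma,
$$V^\ell=\sum_I\ell_I\sum_{I=I_1I_2}E_0[S^{I_2}]\,S^{I_1}\tau^{\alpha(I_2)}\in\mathcal V,\qquad\Gamma^\ell=D_1^2V^\ell.$$
Only integer values of $\alpha(I_2)$ contribute. Fawcett's formula gives $D_0V^\ell=-\Gamma^\ell/2$. By (2.2) and (5.2),
$$\delta^2\|\Gamma^\ell\|_*\le16N(N+1)\,\delta\,\kappa(\ell)\le\kappa(\ell).\tag{5.4}$$
Write $\langle\ell,Q\rangle=E_Qs_\ell-E_0s_\ell$.

Let $h=c_1\varepsilon^2$ with $c_1$ small. Take $t\le1-h$ and an $\mathcal F_t$-measurable $v\in\{h/2,3h/2\}$. Under the law $Q_{t,v}$, the path is Brownian until $t$ and constant on $[t,t+h)$. It then jumps by $\pm\sqrt v$ with an independent fair sign, and continues as a Brownian motion. Let $\mathcal Q\subset\mathcal M$ be the set of finite mixtures of these laws.

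**Lemma 5.2 (Moment correction).** Let $e$ be a linear form with $|e(\ell)|\le h[\Gamma^\ell]/8$ for all $\ell$. Then some $Q\in\mathcal Q$ satisfies $|\langle\ell,Q\rangle+e(\ell)|\le\kappa(\ell)$ for all $\ell$.

*Proof.* Fix $\ell$ and drop the superscripts. By (5.1),
$$\langle\ell,Q_{t,v}\rangle=E\big(e^{hD_0}\cosh(\sqrt vD_1)V-V\big)_t=\tfrac12E[(v-h)\Gamma_t]+O(c_1h[\Gamma]).$$
Indeed, every higher-order term is a derivative of $\Gamma$, and Lemma 5.1 applies to it.

Take $v=h/2$ when $\Gamma_t\ge0$ and $v=3h/2$ otherwise. Choose $t\le1-h$ to maximize $E|\Gamma_t|$. By Lemma 5.1 and (5.4), this maximum is at least $(1-C\sqrt{c_1})[\Gamma]-\kappa(\ell)$. For small $c_1$ we obtain
$$\langle\ell,Q_{t,v}\rangle+e(\ell)\le-\frac h{16}[\Gamma]+\frac12\kappa(\ell).\tag{5.5}$$

Suppose the conclusion fails. Then the convex set $\{\langle\cdot,Q\rangle+e:Q\in\mathcal Q\}$ is disjoint from the box with support function $\kappa$. Disjoint convex sets in finite dimension can be properly separated (Rockafellar, 1970, Theorem 11.3). So some $\ell$ is at least $\kappa(\ell)$ on the first set and does not vanish identically on both sets.

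By (5.5), $\kappa(\ell)=[\Gamma^\ell]=0$. The expansion above and the hypothesis on $e$ then show that $\ell$ vanishes on both sets, a contradiction. ∎

*Proof of Theorem 3.6(1).* Apply Lemma 5.2 with $e=0$. ∎

*Proof of Theorem 3.6(2).* We insert a small calibrated jump model just before the barrier is reached, and then correct the moments.

*Step 1: construction.* Let $K=\lceil10\Lambda\rceil$, and let $Q^K$ be the law from part (1) with depth $K$ and zero budget. Its jump has size between $\zeta=c/K$ and $1$. Put $H=c_2\varepsilon^2$ with $c_2$ small, and let $U$ be an independent uniform variable on $[0,1]$.

Run a Brownian motion until its hitting time $T$ of $b-U\sqrt H$. If $T\le1/2$, insert on $[T,T+H]$ an independent sample of $Q^K$, rescaled by $H$ in time and $\sqrt H$ in space. Use Brownian increments everywhere else. Call the resulting martingale law $Q'$.

*Step 2: calibration.* Let $g$ be the signature of the inserted block. By (5.1),
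$$\langle\ell,Q'\rangle=\sum_J\big(Eg^J-E_0S^J_{0,H}\big)\,E\big[(D_JV^\ell)_T;\,T\le1/2\big].$$
Words of length at most $K$ do not contribute. Neither do words ending in $01$, whose coordinates are centered martingale integrals under both laws.

Every other word ends in $0$ or $11$, so $D_JV^\ell$ is a derivative of $\Gamma^\ell$. Lemma 5.1 bounds the last expectation by $(C/\varepsilon)^{2\alpha(J)}[\Gamma^\ell]$. Chen's identity and $r_J\le2$ bound the first factor by $C^{|J|}H^{\alpha(J)}$. Since $2\alpha(J)\ge|J|$, a small choice of $c_2$ gives
$$|\langle\ell,Q'\rangle|\le2^{-K}[\Gamma^\ell].$$
Lemma 5.2 therefore applies to $e=(N^3-1)\langle\cdot,Q'\rangle$. It provides $Q''\in\mathcal Q$ such that
$$Q=(1-N^{-3})Q'+N^{-3}Q''\in\mathcal E_{N,\delta}\cap\mathcal M.$$

*Step 3: the barrier probability.* Let $A=\{\sup_tX_t\ge b\}$ and $f(t,x)=2\Phi((x-b)/\sqrt{1-t})$. The Brownian hitting probability from $(t,x)$ is $\min\{f(t,x),1\}$.

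On $\{T\le1/2\}$, let $\sigma$ be the first time that $X\ge b$, capped at $T+H$. The function $f$ has bounded derivatives for $t\le3/4$. Optional stopping gives $E[f(\sigma,X_\sigma)\mid\mathcal F_T]=f(T,X_T)+O(H)$. Hence
$$P_0(A)-Q'(A)\ge c\,E[(X_\sigma-b)_+;\,T\le1/2]-CH.$$

In the coordinates of the unscaled block, the barrier is at $U$. Condition on the mixture component, which is Brownian until some $t\le1$, and let $M_t$ be its running maximum. The overshoot is at least $\zeta/2$ if the jump is upward and
$$M_t\le\tfrac12,\qquad M_t-B_t\le\zeta/4,\qquad M_t<U\le M_t+\zeta/4.$$
By scaling and the reflection principle, this has probability at least $c\zeta^2$, uniformly in $t$. Also $\mathbb P(T\le1/2\mid U)\ge c_b$. Therefore
$$P_0(A)-Q(A)\ge c_b\,\varepsilon/K^3-C\varepsilon^2-N^{-3},$$
which proves the claim for large $N$. ∎

### 5.3 The common-coupling set

**Lemma 5.3.** For every $m$, there is a continuous martingale $X$ with $d\langle X\rangle_t\le2\,dt$ that is not a Brownian motion, but whose level-$m$ signature on $[0,1]$ has the Brownian law.

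*Proof.* View $D_0$ and $D_1$ as the generating left-invariant vector fields on the free nilpotent group of step $m$. The occupation measure of the Brownian signature solves $D_0\varrho=\frac12D_1^2\varrho$ on $\{0<g^0<1\}$. By Hörmander's theorem it has a smooth density $\varrho$ there, which is positive on some open set $O$.

The enveloping algebra of a finite-dimensional Lie algebra is a Noetherian domain, so any two nonzero right ideals have nonzero intersection (Dixmier, 1977). Hence there are nonzero left-invariant differential operators $A$ and $A'$ with $D_0A=\frac12D_1^2A'$.

Choose a small $\varphi\in C_c^\infty(O)$ with $A\varphi\not\equiv0$. Set $\tilde\varrho=\varrho+A\varphi$, and let $\sigma^2=(\varrho+A'\varphi)/\tilde\varrho$ on $O$ and $\sigma=1$ elsewhere. Then $\sigma^2\in[\frac12,2]$ is smooth, and
$$D_0\tilde\varrho=\tfrac12D_1^2(\sigma^2\tilde\varrho).$$
This is the forward equation for the truncated signature of $dX_t=\sigma(S_{0,t}(X))\,dB_t$. In tensor coordinates, that signature solves an SDE with smooth coefficients and bounded derivatives. Duality with the backward equation shows that its marginals are the time slices of $\tilde\varrho$. They agree with the Brownian marginals at time $1$ and differ from them at some earlier time. ∎

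*Proof of Theorem 3.6(3).* Take $m>K/\eta$, and let $X$ be given by Lemma 5.3. For $\beta>0$, put $m_J=\sup_te^{-\beta t}\|S^J_{0,t}(X)\|_2$. The Itô isometry gives
$$m_{J0}\le m_J/\beta,\qquad m_{J1}\le m_J/\sqrt\beta+m_{J^-}/\beta,$$
where the last term is present only if $J=J^-1$. By induction, $m_J\le(4/\beta)^{\alpha(J)}$. Taking $\beta=\alpha(J)$ and using Lemma 2.1 gives $\|S^J(X)\|_2\le(8e)^{\alpha(J)}r_J$.

Couple $X$ with a Brownian motion so that their level-$m$ signatures coincide. Rescale both to $[0,h]$, where $h=N^{-1-2\eta}$, and continue both with the same independent Brownian increments. By Chen's identity, the cost in a coordinate $|I|\le N$ is at most
$$\sum_{I=JI',\ |J|>m}2(8eh)^{\alpha(J)}r_Jr_{I'}\le8r_I\sum_{j>m}(8ehN)^{j/2}\le N^{-K}r_I$$
for large $N$. The first inequality is (2.2) with times $1/N$ and $1-1/N$.

The resulting law thus belongs to $\mathcal U_{N,N^{-K}}$. Restricting to $[0,h]$ shows that its Wasserstein distance from $P_0$ is at least $\sqrt h$ times that of the law of $X$, which is positive. ∎

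## 6 Conclusion and Further Work

Signature budgets alone cannot bound the probability of a barrier crossing. Combined with absence of arbitrage, they control the whole path law in the uniform distance. The optimal rate passes from $N^{-1/2}$ for polynomially small budgets to $N^{-1}$ for exact calibration.

Our bounds are asymptotic, and we have not optimized the logarithmic powers. For super-polynomially small budgets we prove optimality over $\mathcal E_{N,\delta}$ only. Whether the smaller set $\mathcal U_{N,0}\cap\mathcal M$ contracts faster than $1/N$ remains open. So does the corresponding question for stochastic-volatility baselines.

## Appendix A Proof of Theorem 2.2

Here $A\lesssim A'$ means $A\le(a\log n)^CA'$, and *negligible* means $O(n^{-q})$ for every $q$. Fix $2^{j_0}\asymp(a\log n)^{C_1}$ with $C_1$ large. The exponents in Steps 1–4 do not depend on $C_1$. We may assume $2^{j_0}\le n$, since otherwise $n\lesssim1$ and the claim is trivial.

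*Step 1: reduction.* Truncate $\xi_i$ to the event $|\xi_i|^2\le a+1$, and subtract its conditional mean. The total absolute change has mean at most $2n^{-47}$. Outside probability $3n^{-47}$, it is therefore at most $1$ and (2.3) holds with $Ca$ in place of $a$.

After the first violation of this bound, and for $i\le0$ and $i>n$, use independent signs times $\sqrt d\,e_{1+(i\bmod d)}$. We may thus assume that $(\xi_i)_{i\in\mathbb Z}$ are martingale differences that surely satisfy
$$|\xi_i|\lesssim1,\qquad\Big\|\sum_{i=k+1}^l(\xi_i\xi_i^\top-\mathrm{Id})\Big\|\lesssim\sqrt{l-k}.\tag{A.1}$$
By Azuma's inequality, outside a negligible event, a deterministic linear form in the $\xi_i$ and in independent Gaussians is $\lesssim$ the $\ell^2$ norm of its coefficients.

*Step 2: wavelet coefficients.* Let $\psi$ be a real orthonormal wavelet with spectrum in $\{2\pi/3\le|\omega|\le8\pi/3\}$ and $|\psi(x)|\le Ce^{-c\sqrt{|x|}}$ (Dziubański and Hernández, 1998). For $\nu=(j,k)$, put $\psi_\nu(x)=2^{-j/2}\psi(2^{-j}x-k)$. By Poisson summation, the restrictions to $\mathbb Z$ with $j\ge2$ are orthonormal and have sum zero.

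Let $K=\lceil\log^3n\rceil$, and let $\mathcal I$ consist of the indices with $2^{j_0}\le2^j\le n^2$ and $-K\le k\le n2^{-j}+K$. For $t\le n$, the numbers $w_\nu(t)=\sum_{i=1}^t\psi_\nu(i)$ satisfy
$$\sum_k|w_{(j,k)}(t)|\le C2^{j/2},\qquad t-\sum_{\nu\in\mathcal I}w_\nu(t)^2\le C2^{j_0}.\tag{A.2}$$
The first bound follows from the zero sum and the decay of $\psi$.

For the second, note that $w_\nu(t)$ is a wavelet coefficient of $\sum_{i=1}^t\operatorname{sinc}(\cdot-i)$. This function has squared norm $t$, and its Fourier transform is bounded by $\min\{t,\pi/|\omega|\}$. The omitted fine levels carry energy at most $C2^{j_0}$, the omitted coarse levels at most $C$, and the omitted translates a negligible amount.

Let $\tilde\psi_\nu$ be $\psi_\nu$ restricted to $|2^{-j}x-k|\le K$. With independent standard Gaussian vectors $z_\nu$, set
$$y_\nu=\sum_i\tilde\psi_\nu(i)\,\xi_i+z_\nu/n.$$
Order $\mathcal I$ by increasing $(k-4K)2^j$, breaking ties arbitrarily. Fix $\nu=(j,k)$, and let $U$ collect the $y_{\nu'}$ that precede $y_\nu$.

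**Claim.** The law $\mu$ of $(U,y_\nu)$ and some product law $\mu^\circ=\pi\otimes N(0,(1+n^{-2})\mathrm{Id})$ satisfy
$$\mu(E)\le e^\eta\mu^\circ(E)+\beta,\qquad\mu^\circ(E)\le e^\eta\mu(E)+\beta\tag{A.3}$$
for all events $E$, where $\eta\lesssim2^{-j/2}$, $\eta\le1$ and $\beta$ is negligible.

*Step 3: covariance estimates.* Shift time so that the support of $\tilde\psi_\nu$ starts at $1$. If $\nu'=(j',k')$ precedes or equals $\nu$, its support ends by time $1-3K2^j+5K2^{j'}$. Let $A$ be the set of these indices whose support extends beyond time $0$. Each of them has $j'\ge j$ and ends by time $5K2^{j'}$.

Let $\Psi_i=(\tilde\psi_{\nu'}(i))_{\nu'\in A}$, which vanishes after some time $T\lesssim n^2$. For $i\ge1$, put
$$G_i=n^{-2}\mathrm{Id}+\sum_{l\ge i}\Psi_l\Psi_l^\top,\qquad|v|_i^2=v^\top G_i^{-1}v,\qquad c_i=|\Psi_i|_i^2,\qquad u_i=2^j+i.$$
We show that, for $i\le T$,
$$c_i\lesssim u_i^{-1},\qquad|\Psi_i-\Psi_{i-1}|_i^2\lesssim u_i^{-3}.\tag{A.4}$$

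Let $h=\max\{2^j,(i-1)/(5K)\}$, so that $u_i\lesssim h$. Indices in $A$ with $2^{j'}<h$ do not contribute from time $i-1$ on. For a unit vector $\theta$, the sequence $\theta\cdot\Psi_l$ is therefore negligibly close on $[i-1,i+h]$ to a function of $L^2$ norm at most $1$ with spectrum in $[-9/h,9/h]$. By Taylor's formula, it is negligibly close there to a polynomial $f$ of degree $\lceil\log n\rceil$.

Markov's polynomial inequality gives $\sup|f'|\lesssim h^{-1}\sup|f|$ on this interval, and consequently $\sup f^2\lesssim h^{-1}\sum_{i\le l\le i+h}f(l)^2$. The negligible errors are absorbed because $\theta^\top G_i\theta\ge n^{-2}$. Since $|v|_i^2=\sup_\theta(\theta\cdot v)^2/\theta^\top G_i\theta$, this proves (A.4).

The Sherman–Morrison formula gives $|\Psi_i|_{i+1}^2=c_i/(1-c_i)$, so $|c_{i+1}-c_i|\lesssim u_i^{-2}$. The norms $|\cdot|_i$ increase with $i$. Hence, for $l<l'$,
$$c_l+c_{l'}-2\Psi_l^\top G_l^{-1}\Psi_{l'}\lesssim(l'-l)/u_l^2.\tag{A.5}$$

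*Step 4: proof of the claim.* Consider the matrix
$$y=\sum_{i\ge1}\Psi_i\xi_i^\top+(z_{\nu'}^\top/n)_{\nu'\in A}.$$
Let $\mathbb P_i$ be the joint law of $(\xi,y)$ when $\xi_i,\xi_{i+1},\dots$ are replaced in this sum by independent standard Gaussians. Thus $\mathbb P_{T+1}$ is the true law. Under $\mathbb P_i$, the conditional density $q_i$ of $y$ given $\xi$ is Gaussian, with mean $\sum_{1\le l<i}\Psi_l\xi_l^\top$ and independent columns of covariance $G_i$. Define
$$b_i=\Big(y-\sum_{1\le l<i}\Psi_l\xi_l^\top\Big)^{\!\top}G_i^{-1}\Psi_i.$$

Let $\mathcal A_i$ be the event that
$$|b_l|\lesssim u_l^{-1/2}\quad\text{and}\quad|b_{l'}-b_l|\lesssim\sqrt{l'-l}\,/u_l\qquad\text{for all }l\le l'\le i.$$
It depends only on $y$ and $\xi_1,\dots,\xi_{i-1}$. Under $\mathbb P_i$ and under $\mathbb P_{T+1}$, these quantities are linear forms whose squared coefficient norms are $c_l$ and the left side of (A.5). By Step 1, $\mathbb P_i(\mathcal A_i^c)$ and $\mathbb P_{T+1}(\mathcal A_T^c)$ are negligible. For large $C_1$ we have $c_i\le\frac12$, and $|b_i\cdot\xi_i|\le\frac12$ on $\mathcal A_i$.

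By Bayes' formula, $q_{i+1}/q_i$ is the ratio of the $N(b_i,(1-c_i)\mathrm{Id})$ density to the standard Gaussian density at $\xi_i$. On $\mathcal A_i$, expansion gives
$$\log\frac{q_{i+1}}{q_i}=\log(1+b_i\cdot\xi_i)+\tfrac12\operatorname{tr}\big[f_i(\xi_i\xi_i^\top-\mathrm{Id})\big]+\epsilon_i,$$
where $f_i=b_ib_i^\top-c_i\mathrm{Id}$ and $|\epsilon_i|\lesssim u_i^{-3/2}$.

We sum the trace terms over an interval on which $u\le u_l<2u$. There $\|f_l\|\lesssim1/u$ and $\|f_{l'}-f_l\|\lesssim u^{-3/2}\sqrt{l'-l}$. Freezing $f$ at the left endpoint gives a sum $\lesssim u^{-1/2}$, by (A.1). Now bisect repeatedly, refreezing $f$ at each new left endpoint. Intervals of length about $r$ change the sum by $\lesssim(u/r)\cdot u^{-3/2}\sqrt r\cdot\sqrt r=u^{-1/2}$ in total, and there are $O(\log n)$ generations.

Summing over dyadic $u\ge2^j$, we obtain, with $\Pi_i=\prod_{l=1}^i(1+b_l\cdot\xi_l)$,
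$$e^{-\eta}\le\frac{q_{i+1}}{q_1\Pi_i}\le e^\eta\quad\text{on }\mathcal A_i,\qquad\eta\lesssim2^{-j/2}.\tag{A.6}$$

For fixed $y$, the process $1_{\mathcal A_i}\Pi_i$ is a nonnegative supermartingale started at $1$. So the marginal of $1_{\mathcal A_T}\Pi_T\,\mathbb P_1$ on $((\xi_l)_{l\le0},y)$ is dominated by that of $\mathbb P_1$. Its missing mass is
$$\sum_i\int1_{\mathcal A_{i-1}\setminus\mathcal A_i}\,\Pi_{i-1}\,d\mathbb P_1\le e^\eta\sum_i\mathbb P_i(\mathcal A_i^c),$$
which is negligible. Together with (A.6), this shows that the marginals of $\mathbb P_{T+1}$ and $\mathbb P_1$ on $((\xi_l)_{l\le0},y)$ satisfy (A.3).

The pair $(U,y_\nu)$ is a function of these variables and of independent noises, and $y_\nu$ is row $\nu$ of $y$. By orthonormality, row $\nu$ of $G_1$ differs negligibly from row $\nu$ of $(1+n^{-2})\mathrm{Id}$. Since $G_1\ge n^{-2}\mathrm{Id}$, removing this difference has a negligible cost in total variation. The claim follows.

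*Step 5: quantile coupling.* Treat the scalar coordinates of the $y_\nu$ one at a time. Let $Y$ be the current coordinate divided by $\sqrt{1+n^{-2}}$, and let $U$ now denote all earlier coordinates. Put $\zeta=\Phi^{-1}(F(Y\mid U))$, where $F$ is the conditional distribution function. The variables $\zeta$ so obtained are independent standard Gaussians.

The marginals in (A.3) satisfy the same inequalities. We may therefore replace $\pi$ by the law of $U$, at the cost of replacing $(\eta,\beta)$ by $(2\eta,4\beta)$. By Markov's inequality, outside probability $8\sqrt\beta$, the conditional law of $Y$ and $N(0,1)$ then satisfy (A.3) with $(2\eta,\sqrt\beta)$. Outside a further negligible event, $\Phi(-|Y|)\ge\beta^{1/4}$.

On the remaining event, the log-odds of $F(Y\mid U)$ and $\Phi(Y)$ differ by at most $4\eta+C\beta^{1/4}$. The log-odds of $\Phi$ has derivative bounded below, so $|\zeta-Y|\lesssim2^{-j/2}$. Since $1/n\le2^{-j/2}$, outside a negligible event we have
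$$\Big|\sum_i\psi_\nu(i)\xi_i-\zeta_\nu\Big|\lesssim2^{-j/2}\qquad\text{for all }\nu=(j,k)\in\mathcal I.$$

Construct a Gaussian white noise $(g_i)_{i\in\mathbb Z}$ with coefficients $\zeta_\nu$ along the $\psi_\nu$, using independent noise on the orthogonal complement. With $\chi_t=1_{[1,t]}-\sum_{\nu\in\mathcal I}w_\nu(t)\psi_\nu$,
$$\sum_{i=1}^t(\xi_i-g_i)=\sum_{\nu\in\mathcal I}w_\nu(t)\Big(\sum_i\psi_\nu(i)\xi_i-\zeta_\nu\Big)+\sum_i\chi_t(i)\xi_i-\sum_i\chi_t(i)g_i.$$
By (A.2), the first sum is $\lesssim1$ and $\|\chi_t\|_{\ell^2}^2\le C2^{j_0}$. Step 1 bounds the other two sums, simultaneously for all $t\le n$, outside a negligible event. ∎

## References

- Abi Jaber, E., Bastide, D., Pécheul, R., & Rey, C. (2026). Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087.
- Berkes, I., Liu, W., & Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.*, 42.
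- Blanchet, J., & Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 44.
- Borwein, P., Erdélyi, T., & Kós, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79.
- Brown, H., Hobson, D., & Rogers, L. C. G. (2001). Robust hedging of barrier options. *Math. Finance*, 11.
- Cattaneo, M. D., Masini, R. P., & Underwood, W. G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.
- Chevyrev, I., & Lyons, T. (2016). Characteristic functions of measures on geometric rough paths. *Ann. Probab.*, 44.
- Chevyrev, I., & Oberhauser, H. (2022). Signature moments to characterize laws of stochastic processes. *J. Mach. Learn. Res.*, 23.
- Cont, R. (2006). Model uncertainty and its impact on the pricing of derivative instruments. *Math. Finance*, 16.
- Dixmier, J. (1977). *Enveloping Algebras*. North-Holland.
- Dziubański, J., & Hernández, E. (1998). Band-limited wavelets with subexponential decay. *Canad. Math. Bull.*, 41.
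- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53.
- Eskenazis, A., & Ivanisvili, P. (2020). Dimension independent Bernstein–Markov inequalities in Gauss space. *J. Approx. Theory*, 253.
- Friz, P., & Shekhar, A. (2017). General rough integration, Lévy rough paths and a Lévy–Kintchine-type formula. *Ann. Probab.*, 45.
- Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 71.
- Hamza, K., & Klebaner, F. C. (2007). A family of non-Gaussian martingales with Gaussian marginals. *J. Appl. Math. Stoch. Anal.*
- Hobson, D. (1998). Robust hedging of the lookback option. *Finance Stoch.*, 2.
- Horvath, B., Su, W., Su, W., Wang, B., & Zhang, R. (2026). How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865.
- Ichiba, T., & Shi, Q. (2026). Path-space model risk via signature-induced optimal transport. arXiv:2607.20343.
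- Komlós, J., Major, P., & Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32.
- Lyons, T., Nejad, S., & Perez Arribas, I. (2019). Numerical method for model-free pricing of exotic derivatives using rough path signatures. arXiv:1905.01720.
- Lyons, T., & Victoir, N. (2004). Cubature on Wiener space. *Proc. R. Soc. Lond. A*, 460.
- Newman, D. J., & Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 14.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Sachdeva, S., & Vishnoi, N. K. (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 9.
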